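# Exactness of Multi-Head Attention in In-Context Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one layer of softmax attention on in-context linear regression when the number of examples $D$ is fixed and the number of heads grows. Existing analyses describe such a layer as a kernel smoother or one step of gradient descent, with an error that vanishes only as $D\to\infty$. We prove that the layer can solve noiseless regression in dimension $d$ to any accuracy, with probability arbitrarily close to one, **if and only if $D\ge d+2$**. No feed-forward network, bias or positional encoding is used, and heads of dimension one suffice. The result follows from a characterization of all limits in probability of attention layers. It fails if the query cannot attend to itself, or if the keys ignore the labels. A single sequence of layers handles correlated features, prior knowledge and local examples simultaneously. If one extra coordinate marks the query, the layer becomes a universal approximator in probability. These are existence results, with no bound on the number of heads or the size of the weights.

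## 1 Introduction

In in-context learning (ICL), a transformer reads a few labeled examples and predicts the label of a query without updating its weights. Linear regression is the standard test case (Garg et al., 2022). For one layer of linear attention, the optimal predictor is one step of preconditioned gradient descent (Ahn et al., 2023; Mahankali et al., 2024; Zhang et al., 2024).

For softmax attention, Cui et al. (2024) show that one head and two heads both attain a loss of order $1/D$, and that two heads improve the constant. He et al. (2025) find that trained layers with two or more heads are close to one debiased gradient step. In the long-prompt limit on Gaussian data, a softmax head reduces to a linear one (Boursier and Boyer, 2025; see also Xu and Fang, 2026).

However, these results do not say what heads can achieve on a prompt of fixed length. A noiseless task is determined by $d$ examples, so there is no statistical reason for any error to remain. Moreover, in Table 1 of Cui et al., the loss with heads of dimension one keeps falling as heads are added, a regime outside their theory. We therefore ask: **can heads alone make one attention layer exact on all but a small fraction of prompts, and how many examples does this take?**

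We make three contributions.

First, we determine which predictors are limits in probability of attention layers. Softmax is blind to the order of the tokens, to a common shift of the keys, and to opposite rescalings of the keys and the query. For tokens in general position, these symmetries are the only obstructions. (Section 4.2)

Second, we show that exact regression is possible if and only if $D\ge d+2$. This depends on two features of the model of Cui et al. that play no role in their $1/D$ constants: the attention of the query to itself, and the vector $b$ through which labels enter the keys. Removing either one makes exactness impossible for every $D$. (Sections 4.3 and 4.4)

Finally, we treat distribution shift, noisy responses and general nonlinear tasks. (Section 5)

Thus the gap between one attention layer and least squares can be confined to an arbitrarily rare set of prompts.

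## 2 Other Related Works

Universal approximation theorems for transformers use more than a bare attention layer. They add feed-forward blocks (Yun et al., 2020; Kajitsuka and Sato, 2024), a second attention layer or a further softmax (Hu et al., 2025), or a linear layer that mixes token positions (Liu et al., 2025).

On finite sets of inputs, Mahdavi et al. (2024) study memorization by many heads, and Marcotte and Bruna (2026) study interpolation by depth. Rajaraman et al. (2026) compute every Boolean function with one layer and position embeddings, using the query token as a reference. Amsel et al. (2024) approximate a nearest-neighbor map with many rank-one heads and prove lower bounds on their number. To our knowledge, the closure in probability of a bare layer has not been determined before.

Several classical ideas enter our proof. Fefferman (1994) recovers the weights of a network from its complex singularities, whereas we recover the prompt. The factorization of exponential sums goes back to Ritt (1927), and Konda (2026) uses it for identifiability of transformers. The use of Runge's theorem for approximation outside a small set is standard. Our main new tool, Lemma A.2, iterates it by means of analytic continuation.

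## 3 Notations

We use the model of Cui et al. (2024). The prompt $E$ has $N=D+1$ columns,
$$z_i=(x_i,y_i)\in\mathbb R^{d+1}\quad(i\le D),\qquad z_N=(x_q,0).$$
The prediction is the label entry of the last output column, to which the residual connection contributes zero. With $q=x_q$, a **layer** with $h$ heads predicts
$$\widehat y_q=\sum_{k=1}^h\frac{\sum_{j=1}^N (w_k^\top z_j)\exp(z_j^\top M_kq)}{\sum_{j=1}^N\exp(z_j^\top M_kq)},\qquad M_k=\begin{pmatrix}A_k\\ b_k^\top\end{pmatrix},\quad w_k=\begin{pmatrix}u_k\\ v_k\end{pmatrix}.\tag{1}$$
Here $M_k$ merges the key and query matrices, and $w_k$ merges the value and output matrices. Unless stated otherwise, $h$ and all weights are unrestricted.

Formula (1) makes sense for any $q\in\mathbb R^m$ and $z_1,\dots,z_N\in\mathbb R^n$. We call a layer **rank-one** if every $M_k$ has rank at most one and every $w_k$ is a multiple of the last basis vector $e_n$. In regression, this means that the heads have dimension one and the values read only the labels.

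We measure performance by the clipped loss
$$L_{\rm clip}=\mathbb E\min\{1,(\widehat y_q-y_q)^2\},$$
which tends to zero exactly when $\widehat y_q\to y_q$ in probability.

## 4 Exactness of Multi-Head Attention

### 4.1 Assumptions

**Assumption 4.1 (Data Generation Model).** The vectors $x_1,\dots,x_D,x_q\sim N(0,I_d)$ and $\theta\sim N(0,I_d/d)$ are independent. The labels are $y_i=\theta^\top x_i$ and $y_q=\theta^\top x_q$.

Our characterization needs only the following weaker condition, in which $N$ may be random.

**Assumption 4.2 (General Position).** Almost surely:

- **(G1)** $N\ge3$, and the first coordinate $q_1$ of $q$ is nonzero.
- **(G2)** The vectors $z_j-z_N$, $j<N$, are linearly independent over $\mathbb Q$.
- **(G3)** In every direction, some line contains $z_j$ for exactly one $j$.
- **(G4)** The entire function $s\mapsto\sum_j\exp(s\,e_n^\top z_j)$ has a zero, and all its zeros are simple.

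Lemma A.4 verifies these conditions for the data models that we use.

### 4.2 What One Layer Can Approximate

Let $\bar z=N^{-1}\sum_jz_j$. The **shape** of a prompt is
$$\Psi=\big(r,\{\xi_1,\dots,\xi_N\}\big),\qquad r=(q_2,\dots,q_m)/q_1,\qquad \xi_j=q_1(z_j-\bar z).$$
The set is unordered, so $\Psi$ does not record which point came from the query.

**Theorem 4.1 (Limits of Attention Layers).** Under Assumption 4.2, a real random variable $Y$ is a limit in probability of layers if and only if
$$Y=w^\top\bar z+G(\Psi)/q_1\quad\text{almost surely}$$
for some $w\in\mathbb R^n$ and some Borel function $G$. When $w=0$, rank-one layers suffice.

The content of the theorem is that $G$ is arbitrary, although heads are only ever added together. The proof, in Appendix A.1, has three steps:

1. A head is a logarithmic derivative of the softmax denominator. Analytic continuation in the weights and the residue theorem therefore give power sums of the complex zeros of that denominator.
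2. Runge's theorem turns powers of a zero into arbitrary functions of it. Alternating this with analytic continuation gives joint functions of its positions at any number of weight settings.
3. By a theorem of Ax, the way a single zero moves with the weights determines the whole shape.

### 4.3 The Threshold Is $d+2$ Examples

**Theorem 4.2 (Multi-Head Attention Is Exact).** Let $d,D\ge1$. Under Assumption 4.1,
$$\inf_{\text{layers}}L_{\rm clip}=0\quad\Longleftrightarrow\quad D\ge d+2 .$$
Moreover, there is a sequence of rank-one layers $\widehat y_q^{(t)}$, depending only on $d$, such that for every $D\ge d+2$,
$$\widehat y_q^{(t)}\to\theta^\top x_q\quad\text{for Lebesgue-almost every }(x_1,\dots,x_D,x_q,\theta).$$

The threshold has a geometric explanation. The examples lie on a hyperplane, and the query token misses it by the vertical gap $y_q$. With $d+2$ examples, the query is the unique outlier, so the shape reveals the gap $q_1y_q$. With $d+1$ examples, removing any one token leaves a hyperplane, and the layer cannot always tell which token is the query. The proof is in Appendix A.2.

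**Remark 4.1.** Clipping the output to $[-T,T]$ takes two ReLU units. Letting $t\to\infty$ and then $T\to\infty$ shows that one layer followed by these two units has mean squared error arbitrarily close to zero when $D\ge d+2$.

**Remark 4.2.** A head is continuous in $M_k$. The key and query matrices may therefore be frozen at an i.i.d. Gaussian initialization, with only the scalars $v_k$ chosen.

### 4.4 What Exactness Requires

**Theorem 4.3 (Necessary Ingredients).** Under Assumption 4.1, for every $D\ge1$, the infimum of $L_{\rm clip}$ is positive over each of the following classes:

- **(a)** masked layers, in which the sums over $j$ in (1) stop at $D$;
- **(b)** layers with $b_k=0$ for all $k$;
- **(c)** layers with a fixed number of heads, when $d\ge2$.

In the calculation of Cui et al., the self-attention terms cancel at order $1/D$, and the optimal single-head $b$ tends to zero. Parts (a) and (b) show that both features matter at finite $D$. Part (c) and Theorem 4.2 show that, for $d\ge 2$ and $D\ge d+2$, every number of heads is strictly beaten by some larger number.

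The exceptional prompts cannot be eliminated.

**Proposition 4.1.** Let $d\ge2$. For every open box $O$ in the space of $(x_1,\dots,x_D,x_q,\theta)$, there is $c_O>0$ such that every layer satisfies $\int_O|\widehat y_q-\theta^\top x_q|\ge c_O$. In particular, the unclipped mean squared error has a positive infimum for each $D$.

This is an instance of the classical fact that ridge functions with constrained directions satisfy a differential equation (John, 1938; Lin and Pinkus, 1993). Such an equation survives limits in mean, but not limits in probability. Both statements are proved in Appendix A.3.

## 5 Other Scenarios

### 5.1 Prior Knowledge, Correlated Features and Local Examples

Almost-everywhere convergence in Theorem 4.2 immediately gives the following.

**Corollary 5.1.** Suppose the labels are noiseless, $D\ge d+2$, and $(x_1,\dots,x_D,x_q,\theta)$ has a density. Then the sequence of Theorem 4.2 satisfies $L_{\rm clip}\to0$.

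This covers a prior $\theta\sim N(\theta_0,\sigma^2I_d/d)$, features $x\sim N(0,\Sigma)$, and local examples $x_i\sim N(x_q,\sigma_x^2I_d)$, for all $\sigma,\sigma_x>0$ and $\Sigma\succ0$. The weights do not depend on these parameters or on $D$. In comparison, the single head of Cui et al. (2024, Theorem 5.5), tuned on independent examples, is consistent on local examples for at most one value of $\sigma_x$.

### 5.2 Noisy Response

Add independent $N(0,\sigma_\epsilon^2)$ noise to the labels in Assumption 4.1. Let $\widehat y_{\rm LS}$ be the prediction at $x_q$ of least squares with an intercept.

**Theorem 5.1.** Let $d\ge2$ and $\sigma_\epsilon>0$. There are rank-one layers, one for each $D$, such that
$$\mathbb P(|\widehat y_q-\widehat y_{\rm LS}|>1/D)\to0\quad\text{as }D\to\infty.$$
Consequently, $\sqrt D(\widehat y_q-\theta^\top x_q)$ converges in distribution to a centered law of variance $(d+1)\sigma_\epsilon^2$.

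This variance vanishes with the noise, unlike the constants for one and two heads in Cui et al. (2024, Theorem 5.2). It is the variance of the limiting law, not a bound on the mean squared error. The proof is in Appendix A.4.

### 5.3 A Marked Query

Append one row to $E$ that equals $1$ in the query column and $0$ elsewhere. The query token then supplies $q=(1,x_q)$ in (1).

**Theorem 5.2.** Suppose $D\ge2$ and $(x_1,\dots,x_D,x_q)$ has a density. The labels may be arbitrary random variables. Then every real Borel function of $E$ that is symmetric in the examples is a limit in probability of rank-one layers on the marked prompt.

In particular, the layer approximates the Bayes predictor of any task distribution with exchangeable examples and such a density, linear or not. The proof is in Appendix A.5.

## 6 Conclusion

We characterized the limits in probability of one softmax attention layer, and showed that it solves noiseless in-context linear regression precisely when $D\ge d+2$.

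Three questions remain open. First, our proof gives no rate, and we expect the construction to use extremely many heads and very large weights. We do not claim that it explains the behavior of trained models. Second, we do not know whether gradient training on a bounded loss captures any of this gain. Finally, the losses $\mathbb E|\widehat y_q-y_q|^p$ with $0<p<1$ lie between Theorem 4.2 and Proposition 4.1, and we do not know their infima when $D\ge d+2$.

## A Proofs

### A.1 Theorem 4.1

Let $\nu$ be a finite Borel measure on a compact metric space $X$. Write $L^0(\nu)$ for the complex measurable functions with the topology of convergence in measure. A **holomorphic family** $(F_p)_{p\in\mathcal P}$ is a continuous function on $\mathcal P\times X$ that is holomorphic in $p$, where $\mathcal P\subset\mathbb C^k$ is open and connected.

A subset of $\mathcal P$ is a **uniqueness set** if every holomorphic function vanishing on it is zero. Any nonempty relatively open subset of $\mathcal P\cap\mathbb R^k$ is one. By a linear change of variables, so is $\{(p,\bar p):p\in\mathcal P\}$ in $\mathcal P\times\mathcal P^*$, where $\mathcal P^*=\{\bar p:p\in\mathcal P\}$.

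**Lemma A.1 (Continuation).** Let $\mathcal W$ be a closed subspace of $L^0(\nu)$. If a holomorphic family lies in $\mathcal W$ on a uniqueness set $\mathcal P_0$, then it lies in $\mathcal W$ on all of $\mathcal P$.

*Proof.* Let $\chi\in L^2(\nu)$ be orthogonal to $F_p$ for all $p\in\mathcal P_0$. The holomorphic function $p\mapsto\int F_p\bar\chi\,d\nu$ then vanishes identically. Hence every $F_p$ lies in the $L^2$-closed span of $\{F_{p'}:p'\in\mathcal P_0\}$, which is contained in $\mathcal W$. ∎

**Lemma A.2 (Doubling).** Let $(s_a)$ and $(g_a)$ be holomorphic families indexed by a ball $B$ about $0$, with $g_0=1$. Suppose the functions $s_a$ separate the points of $X$. Then the span of $\{g_as_a^l:a\in B,\ l\ge0\}$ is dense in $L^0(\nu)$.

*Proof.* Let $\mathcal W$ be the closure of this span. Call a pair $(g,f)$ of continuous functions *good* if $gf^l\in\mathcal W$ for all $l\ge0$.

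*(i) If $(g,f)$ is good, so is $(g,f+\bar f)$.* Choose a fine square grid in $\mathbb C$ whose lines are null for the image measure $f_*\nu$. Shrink the finitely many squares that meet $f(X)$ to disjoint closed squares carrying nearly all the mass. Their union has connected complement. By Runge's theorem, any function that is constant on each square is a uniform limit of polynomials on this union.

Hence every continuous function on $\mathbb C$ is a limit in $f_*\nu$-measure of polynomials $\pi_t(\zeta)$. Apply this to $(\zeta+\bar\zeta)^l$, and use $g\,\pi_t(f)\in\mathcal W$.

*(ii) If $(g_p,f_p)_{p\in\mathcal P}$ is a holomorphic family of good pairs, so is*
$$\big(g_p,\ f_p+\overline{f_{\overline{p'}}}\,\big),\qquad(p,p')\in\mathcal P\times\mathcal P^*.$$
For each $l$, the functions $g_p(f_p+\overline{f_{\overline{p'}}})^l$ form a holomorphic family in $(p,p')$. By (i), they lie in $\mathcal W$ when $p'=\bar p$. Lemma A.1 gives the claim.

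Start from the good pairs $(g_a,cs_a)$, $(a,c)\in B\times\mathbb C$, and apply (ii) $t+1$ times. Each application doubles the number of freely chosen terms, so
$$\Big(g_{a_1},\ \sum_{i=1}^{2^t}\big(c_is_{a_i}+c_i'\,\overline{s_{a_i'}}\big)\Big)$$
is good for all $a_i,a_i'\in B$ and $c_i,c_i'\in\mathbb C$. Taking $a_1=0$ and $c_1=0$ shows that $\mathcal W$ contains every power of every finite linear combination of the $s_a$ and $\overline{s_a}$.

By polarization, $\mathcal W$ contains the unital algebra that these functions generate. By Stone–Weierstrass, this algebra is dense in $C(X)$, and hence in $L^0(\nu)$. ∎

The next lemma uses the power-series form of Theorem 3 of Ax (1971):

> If $f_1,\dots,f_K\in\mathbb C[[\alpha_1,\dots,\alpha_k]]$ have no constant terms and are linearly independent over $\mathbb Q$, then
> $$\operatorname{trdeg}_{\mathbb C}\mathbb C(f_1,\dots,f_K,e^{f_1},\dots,e^{f_K})\ge K+\operatorname{rank}(\partial f_i/\partial\alpha_j).$$

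**Lemma A.3 (Rigidity).** Let $\{\xi_j\}$ and $\{\xi_j'\}$ be finite subsets of $\mathbb R^n$, each with at least three points and satisfying (G2) and (G3). Let $\tau(\alpha)=(\alpha,s(\alpha))$, with $s$ holomorphic near $0\in\mathbb C^{n-1}$. Suppose that
$$\sum_je^{\tau(\alpha)^\top\xi_j}=\sum_je^{\tau(\alpha)^\top\xi_j'}=0$$
for all $\alpha$ near $0$. Then the two sets are translates of each other.

*Proof.* Translate each set so that its last point is $0$. Let $\Gamma\subset\mathbb R^n$ be the group generated by both sets, with $\mathbb Z$-basis $\eta_1,\dots,\eta_K$. The group ring $\mathbb C[\Gamma]$ is a Laurent polynomial ring in $K$ variables. It is factorial, and its units are the nonzero multiples of the monomials $T^\gamma$, $\gamma\in\Gamma$. Put $P=\sum_jT^{\xi_j}$ and $P'=\sum_jT^{\xi_j'}$.

*The elements $P$ and $P'$ are irreducible.* By (G2), we can extend $\xi_1,\dots,\xi_{N-1}$ to a basis of $\mathbb Q\Gamma$. Dividing this basis by a suitable positive integer $l$ gives a basis of a free abelian group containing $\Gamma$. In the group ring of the larger group,
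$$P=1+Y_1^l+\dots+Y_{N-1}^l.$$
This Fermat polynomial is irreducible because $N-1\ge2$. So in any factorization of $P$ in $\mathbb C[\Gamma]$, one factor is a multiple of a monomial, and hence a unit. The same argument applies to $P'$.

*The series $f_i=\eta_i^\top(\tau(\alpha)-\tau(0))$ are linearly independent over $\mathbb Q$.* Otherwise the graph of $s$ lies in a hyperplane $\eta^\top(\tau-\tau(0))=0$ with $0\ne\eta\in\mathbb R^n$. The graph is open in this hyperplane, so
$$\sum_je^{\tau(0)^\top\xi_j}e^{v^\top\xi_j}=0\quad\text{for all }v\in\eta^\perp.$$
Two points $\xi_j$ give the same exponential on $\eta^\perp$ exactly when they lie on a line parallel to $\eta$. By (G3), some exponential occurs only once. This contradicts the linear independence of distinct exponentials.

*Conclusion.* Let $e$ be the dimension of the real span of $\Gamma$. The $f_i$ span a space of dimension at most $e$. Their Jacobian at $0$ is the restriction of a linear map of rank $e$ to a hyperplane, so it has rank at least $e-1$. Ax's theorem gives
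$$\operatorname{trdeg}_{\mathbb C}\mathbb C(e^{f_1},\dots,e^{f_K})\ge K+(e-1)-e=K-1.$$
Hence the kernel of the homomorphism $T^\gamma\mapsto e^{\gamma^\top\tau(\alpha)}$ is a prime ideal of height at most one. It contains the nonzero prime ideals $(P)$ and $(P')$, so it equals both. Thus $P'=cT^\gamma P$ for some $c$ and $\gamma$, and the sets are translates. ∎

**Proof of Theorem 4.1.**

*Necessity.* We have
$$z_j^\top Mq=\xi_j^\top M\binom1r+\bar z^\top Mq,\qquad z_j=\bar z+\xi_j/q_1.$$
So every layer has the stated form, with $w=\sum_kw_k$. The variables $G(\Psi)/q_1$ form a subspace that is closed under convergence in probability. Its sum with the finite-dimensional space $\{w^\top\bar z\}$ is also closed (Rudin, 1991, Theorem 1.42).

*Sufficiency.* The term $w^\top\bar z$ is a head with $M=0$, so we may take $w=0$. List the points of a shape in lexicographic order. Shapes then lie in a countable disjoint union of Euclidean spaces, on which (G2)–(G4) are Borel conditions. Let $\mu$ be the law of $\Psi$.

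For a shape $\psi$, a number $s\in\mathbb C$, and $a=(\alpha,\beta)\in\mathbb C^{n-1}\times\mathbb C^{m-1}$, define
$$\rho=1+\beta^\top r,\qquad Z_\psi(s,a)=\sum_j\exp\Big(\rho\,\xi_j^\top\binom\alpha s\Big),\qquad F_{s,a}(\psi)=\frac{\partial_sZ_\psi(s,a)}{\rho\,Z_\psi(s,a)}.$$
For real $(s,a)$ with $\rho\neq0$, the head with $w=e_n$ and $M=\binom\alpha s(1,\beta^\top)$ outputs
$$e_n^\top\bar z+F_{s,a}(\Psi)/q_1.\tag{2}$$

*Step 1: localization.* Fix $\varepsilon>0$. For each $\psi$, only countably many circles $|s|=R$ contain a zero of $Z_\psi(\cdot,0)$. By (G4), Fubini's theorem and inner regularity, we can choose $R$ and a compact set $\mathcal K$ with $\mu(\mathcal K)>1-\varepsilon$ such that:

- every $\psi\in\mathcal K$ is in general position;
- for every $\psi\in\mathcal K$, the function $Z_\psi(\cdot,0)$ has $J(\psi)\ge1$ zeros in $|s|<R$ and none on $|s|=R$.

The count $J$ is locally constant by the argument principle. The set
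$$X=\{(\psi,\zeta):\psi\in\mathcal K,\ |\zeta|\le R,\ Z_\psi(\zeta,0)=0\}$$
is compact, and $\partial_sZ\ne0$ on it. By compactness, the implicit function theorem and Rouché's theorem, there are a ball $B$ about $a=0$ and an open annulus $\mathcal A\supset\{|s|=R\}$ with the following properties:

- For $\psi\in\mathcal K$, neither $\rho$ nor $Z_\psi$ vanishes on $\mathcal A\times B$.
- There is a holomorphic family $(s_a)_{a\in B}$ on $X$ with $s_0(\psi,\zeta)=\zeta$.
- The zeros of $Z_\psi(\cdot,a)$ in $|s|<R$ are simple, and are exactly the $J(\psi)$ values $s_a(\psi,\zeta)$.

*Step 2: power sums of zeros.* Let $\mathcal V\subset L^0(\mu|_{\mathcal K})$ be the closed span of the $F_{s,a}$ with real $(s,a)\in\mathcal A\times B$. By Lemma A.1, $\mathcal V$ contains $F_{s,a}$ for all $(s,a)\in\mathcal A\times B$. Taking limits of Riemann sums, it also contains
$$\frac1{2\pi i}\oint_{|s|=R}s^lF_{s,a}(\psi)\,ds=\sum_{\zeta:(\psi,\zeta)\in X}\frac{s_a(\psi,\zeta)^l}{1+\beta^\top r}\qquad(l\ge0).\tag{3}$$

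*Step 3: the functions $s_a$ separate the points of $X$.* Suppose $s_a(\psi,\zeta)=s_a(\psi',\zeta')$ for all $a\in B$. Setting $a=0$ gives $\zeta=\zeta'$. This number is nonzero because $Z_\psi(0,0)=N$. For small $\beta$,
$$s_{(0,\beta)}(\psi,\zeta)=\frac{\zeta}{1+\beta^\top r},$$
so $r=r'$. With $\beta=0$, Lemma A.3 shows that the two point sets are translates. Both are centered, so $\psi=\psi'$.

*Step 4: density.* For a function $f$ on $X$, put $(Sf)(\psi)=\sum_\zeta f(\psi,\zeta)$. Define a finite measure $\nu$ on $X$ by $\int f\,d\nu=\int_{\mathcal K}Sf\,d\mu$. Since
$$\min\{1,|Sf|\}\le S(\min\{1,|f|\}),$$
the map $S:L^0(\nu)\to L^0(\mu|_{\mathcal K})$ is continuous.

Let $g_a=1/(1+\beta^\top r)$. By (3), $S$ maps every $g_as_a^l$ into $\mathcal V$. By Lemma A.2, it maps all of $L^0(\nu)$ into $\mathcal V$. In particular, $G=S(G/J)\in\mathcal V$.

Taking real parts, $G$ is a limit in measure on $\mathcal K$ of real combinations of the $F_{s,a}$ with real $(s,a)$. By (2), such a combination divided by $q_1$ is a rank-one layer, where one head with $M=0$ cancels the terms $e_n^\top\bar z$. Division by $q_1$ preserves convergence in probability. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

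### A.2 Theorem 4.2

**Lemma A.4.** For $D\ge2$, Assumption 4.2 holds under Assumption 4.1, in the noisy model of Section 5.2, and in the marked model of Section 5.3.

*Proof.* Conditions (G1) and (G2) follow from the joint density of the $x$'s.

For (G3) in the noiseless and marked models, note that the examples are distinct and lie in a hyperplane that misses $z_N$. For a direction parallel to the hyperplane, take the line through $z_N$. For any other direction, the examples lie on $D\ge2$ different lines, at most one of which contains $z_N$.

In the noisy model, almost surely no two different pairs of tokens have parallel differences. As $N\ge3$, this implies (G3).

For (G4) in the marked model, the function is $D+e^s$, which has zeros, all simple. In the other two models it is $1+\sum_ie^{sy_i}$, where $(y_1,\dots,y_D)$ has a density. It has a zero, since otherwise Hadamard's theorem would make it a single exponential.

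To see that its zeros are simple, fix $y_2,\dots,y_D$ and put $g(s)=1+\sum_{i\ge2}e^{sy_i}$. A multiple zero $s$ satisfies
$$g(s)\ne0,\qquad y_1=g'(s)/g(s),\qquad\exp\big(sg'(s)/g(s)\big)+g(s)=0.$$
The left side of the last equation is holomorphic on the connected set $\{g\ne0\}$ and equals $D+1$ at $0$. So only countably many $s$, and countably many $y_1$, are possible. ∎

**Proof of Theorem 4.2.**

*Sufficiency.* Draw $D$ from a law with full support on $\{d+2,d+3,\dots\}$, and then draw the prompt from Assumption 4.1. Write $\xi_j=(\xi_j^x,\xi_j^y)$. The $D$ example points lie on the graph of an affine function $\ell$ with slope $\theta$, and $\ell(\xi_N^x)-\xi_N^y=q_1y_q$.

Any affine function whose graph contains $D$ of the $N$ points agrees with $\ell$ on at least $D-1\ge d+1$ examples. Almost surely, any $d+1$ of the $x_i$ are affinely independent, so that function equals $\ell$. Hence the unordered set determines $\ell$, and
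$$G(\Psi)=\sum_j\big(\ell(\xi_j^x)-\xi_j^y\big)=q_1y_q.$$
Set $G=0$ where $\ell$ does not exist or is not unique. Then $G$ is semialgebraic for each $N$, and hence Borel.

Theorem 4.1 gives rank-one layers converging to $y_q$ in probability. An almost surely convergent subsequence has the stated property, because the Gaussian density is positive.

*Necessity.* Suppose that layers converge to $y_q$ in probability. Pass to a subsequence that converges for almost every $\omega=(x_1,\dots,x_D,x_q,\theta)$. If $D<d$, then $y_q$ has a nondegenerate Gaussian law given $E$, a contradiction.

For $D\in\{d,d+1\}$, we use a symmetry. Suppose a prompt $E'$ has query $x_q/\lambda$, and its columns are the vectors $\lambda z_j+c$ in some order. Then (1) gives
$$\widehat y_q(E')=\lambda\,\widehat y_q(E)+\Big(\sum_kw_k\Big)^{\!\top}c.$$
Let $\omega\mapsto\omega'$ be a diffeomorphism on an open set $O$ that relates prompts in this way, with $\lambda$ and $c$ continuous in $\omega$. Diffeomorphisms preserve null sets, and finite-dimensional spaces are closed under almost-everywhere limits. So there is a constant vector $W$ such that
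$$y_q'-\lambda y_q=W^\top c\tag{4}$$
almost everywhere on $O$, and by continuity everywhere on $O$.

*Case $D=d$.* For linearly independent $x_1,\dots,x_d$, let $\gamma$ be the linear function with $\gamma(x_i)=1$ for all $i$. Take $\lambda=2$ and $c=-\frac32z_N$, keeping the order of the columns. This is an invertible linear map of prompts.

The vectors $x_i'=2x_i-\frac32x_q$ are independent when $\gamma(x_q)\ne4/3$. On this open set, $E'$ determines a unique $\theta'$, and $\omega\mapsto\omega'$ is a diffeomorphism. Expanding $x_q$ in the basis $x_i$ gives
$$y_q'=\frac{2y_q}{4-3\gamma(x_q)}.$$

*Case $D=d+1$.* For affinely independent $x_1,\dots,x_{d+1}$, let $\gamma$ be the affine function with $\gamma(x_1)=1$ and $\gamma(x_i)=0$ for $i\ge2$. On the nonempty open set $O=\{\gamma(0)<0,\ \gamma(x_q)\ne0\}$, put
$$\lambda=\sqrt{-\gamma(0)},\qquad c=z_N/\lambda-\lambda z_1,\qquad\delta=-y_q/\gamma(x_q),\qquad\theta'=\theta+\delta\nabla\gamma.$$
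Apply $z\mapsto\lambda z+c$ and exchange columns $1$ and $N$. The new query column is $(x_q/\lambda,0)$.

The graph of $x\mapsto\theta^\top x+\delta\gamma(x)$ contains $z_2,\dots,z_N$ and has height $y_1+\delta$ at $x_1$. Also, $\theta'^\top x_q=\lambda^2\delta$. So for $(x,y)\in\{z_2,\dots,z_N\}$,
$$\theta'^\top\big(\lambda(x-x_1)+x_q/\lambda\big)=\lambda(y-y_1-\delta)+\lambda\delta=\lambda(y-y_1).$$
Thus $E'$ is a noiseless prompt with coefficient $\theta'$, and
$$y_q'=\lambda\delta=-\frac{\lambda y_q}{\gamma(x_q)}.$$
The affine function $\gamma'$ attached to $E'$ satisfies
$$\gamma'\big(\lambda(x-x_1)+x_q/\lambda\big)=\gamma(x)/\gamma(x_q).$$
Hence $\gamma'(0)=1/\gamma(0)$ and $\gamma'(x_q')=1/\gamma(x_q)$, so $\omega'\in O$ and $\lambda'=1/\lambda$. A second application returns $E$. The map is therefore a smooth involution of $O$.

*Contradiction in both cases.* Fix admissible $x_1,\dots,x_D$ and $\theta\ne0$. By (4), $y_q'$ is an affine function of $x_q$. But the denominator in each formula for $y_q'$ vanishes on a hyperplane that misses the origin. This hyperplane contains a point with $\theta^\top x_q\ne0$, near which $y_q'$ is unbounded. ∎

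### A.3 Proposition 4.1 and Theorem 4.3

**Proof of Proposition 4.1.** Fix $x_q$. For $\tau=(\tau_x,\tau_y)$, put $a=\tau_x+\tau_y\theta$. Then
$$\Phi_\tau=\log\sum_je^{\tau^\top z_j}=f(a^\top x_1,\dots,a^\top x_D)$$
for a smooth function $f$. For $l=1,2$, let
$$Q_l=\sum_ix_{il}\frac{\partial}{\partial x_{i2}},\qquad g_l=\sum_ix_{il}\,\partial_if.$$
Direct differentiation gives
$$Q_l\Phi_\tau=a_2g_l,\qquad\partial_{\theta_1}\Phi_\tau=\tau_yg_1,\qquad\partial_{\theta_2}g_1=\partial_{\theta_1}g_2.$$
So the operator $\mathcal L=\partial_{\theta_2}Q_1-\partial_{\theta_1}Q_2-\partial_{\theta_1}$ annihilates every $\Phi_\tau$.

A head equals $w^\top\nabla_\tau\Phi_\tau$ at $\tau=Mx_q$, so $\mathcal L\widehat y_q=0$. On the other hand, $\mathcal Ly_q=-x_{q,1}$. Choose $\chi\in C_c^\infty(O)$ with $\int\chi\,x_{q,1}=1$. Integration by parts gives
$$1=\int(\widehat y_q-y_q)\,\mathcal L^*\chi\le\|\mathcal L^*\chi\|_\infty\int_O|\widehat y_q-y_q|.\qquad∎$$

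**Proof of Theorem 4.3.** In each part, suppose that layers from the class converge to $y_q$ in probability. We pass to almost-everywhere convergent subsequences when needed.

**(a)** Replace each $x_i$ by $2x_i$ and $x_q$ by $x_q/2$, keeping $\theta$. This doubles the output of every masked layer and halves $y_q$, a contradiction.

**(b)** Let $c_j$ be the sum over $k$ of $v_k$ times the attention weight of head $k$ on token $j$. Since $b_k=0$, each $c_j$ depends only on the $x$'s. Moreover, $V=\sum_{j\le N}c_j=\sum_kv_k$ does not depend on the prompt.

The part of $\widehat y_q-y_q$ that is odd in $\theta$ equals $\theta^\top\Delta$, where
$$\Delta=H+(V-c_N-1)x_q,\qquad H=\sum_{i\le D}c_i(x_i-x_q).$$
Since $\theta$ is a centered isotropic Gaussian independent of the $x$'s, $\Delta\to0$ in probability, and almost everywhere along a subsequence.

The invertible substitution $x_q\mapsto x_q/2$, $x_i\mapsto2(x_i-x_q)+x_q/2$ preserves every $c_j$. Therefore
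$$2H+(V-c_N-1)x_q/2\to0$$
as well. It follows that $H\to0$ and $V-c_N\to1$ almost everywhere.

For $i\le D$, translate all tokens by $x_q-x_i$ and exchange positions $i$ and $N$. This invertible substitution fixes $x_q$ and turns $c_N$ into $c_i$. Thus $V-c_j\to1$ for every $j\le N$. Summing over $j$ gives $V\to1+1/D$, so $c_j\to1/D$. Then $H\to D^{-1}\sum_ix_i-x_q$, which is almost surely nonzero, a contradiction.

**(c)** Let $p$ be the finite vector of weights, and let $U$ be the open unit cube in $\omega$-space. For every $\varepsilon\in(0,1)$, there is $p$ such that
$$\{\omega\in U:|\widehat y_q(\omega;p)-y_q(\omega)|<\varepsilon\}$$
is $\varepsilon$-dense in $U$. This condition on $(\varepsilon,p)$ is definable in the real exponential field, which is o-minimal (Wilkie, 1996). By definable choice (van den Dries, 1998, Chapter 6), we may select $p=p(\varepsilon)$ definably. Put
$$\mathcal S=\{(\omega,\varepsilon)\in U\times(0,1):|\widehat y_q(\omega;p(\varepsilon))-y_q(\omega)|<\varepsilon\}.$$

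Take a cell decomposition compatible with $\mathcal S$ and $U\times(0,1)$ (ibid., Chapter 3). Above any open base cell in $U$ lies a cell $\{0<\varepsilon<\varphi(\omega)\}$, with $\varphi$ continuous and positive. Hence some open box $O\times(0,\varepsilon_0)$ is either contained in $\mathcal S$ or disjoint from it.

The $\varepsilon$-density rules out the second case. So the layers $\widehat y_q(\cdot\,;p(\varepsilon))$ converge to $y_q$ uniformly on $O$, which contradicts Proposition 4.1. ∎

### A.4 Noisy Response: Theorem 5.1

*Proof.* From the shape, compute
$$\kappa=\frac1{dN}\sum_j\|\xi_j^x\|^2,\qquad\xi^*=\big(\kappa\,(1,r),\,0\big)\in\mathbb R^{d+1}.$$
Let $\widehat\xi$ be the point of the shape nearest to $\xi^*$. Fit an affine function $\ell$ to the other points by least squares, and set
$$G(\Psi)=\ell(\widehat\xi^{\,x})-\widehat\xi^{\,y}.$$
Set $G=0$ if either choice is not unique. Whenever $\widehat\xi$ is the query point, $G(\Psi)/q_1=\widehat y_{\rm LS}$, because least squares with an intercept commutes with translation and scaling.

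Condition on $(\theta,x_q)$. Then $\kappa=q_1^2+O_P(D^{-1/2})$ and $\bar z=O_P(D^{-1/2})$, so $\|\xi_N-\xi^*\|=O_P(D^{-1/2})$. The examples have a bounded density on $\mathbb R^{d+1}$. For $d\ge2$, this gives
$$\mathbb P\Big(\min_{i\le D}\|z_i-z_N\|\le D^{-2/5}\Big)\le C\,D^{1-2(d+1)/5}\to0.$$
Hence $\widehat\xi=\xi_N$ with probability tending to one. By Lemma A.4 and Theorem 4.1, for each $D\ge2$ some rank-one layer is within $1/D$ of $G(\Psi)/q_1$ with probability at least $1-1/D$. This proves the first claim.

Let $\bar x$ and $\widehat\Sigma$ be the empirical mean and covariance of $x_1,\dots,x_D$. Given the $x$'s, the variable $\sqrt D(\widehat y_{\rm LS}-\theta^\top x_q)$ is a centered Gaussian with variance
$$\sigma_\epsilon^2\big(1+(x_q-\bar x)^\top\widehat\Sigma^{-1}(x_q-\bar x)\big).$$
This converges to $\sigma_\epsilon^2(1+\|x_q\|^2)$, whose mean is $(d+1)\sigma_\epsilon^2$. ∎

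### A.5 A Marked Query: Theorem 5.2

*Proof.* Here $q_1=1$ and $r=x_q$. The query point $\xi_N$ is the only point of the shape with a positive last coordinate. The examples are recovered, up to order, as
$$z_i=\xi_i-\xi_N+(x_q,0,1).$$
So every Borel function of $E$ that is symmetric in the examples has the form $G(\Psi)$. Lemma A.4 and Theorem 4.1 complete the proof. ∎
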